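# Abstract convexity and generators of time-consistent increasing and radiant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study valuations: normalized, conditionally translation invariant and time-consistent families of increasing maps on the space $L^\infty$ of a filtered probability space. We first prove that a valuation is radiant if and only if it is a minimum of convex valuations. We then show that, for a valuation which is relevant and continuous from below, all value processes are semimartingales. On a Brownian filtration, such a valuation gives the smallest bounded supersolutions of a backward stochastic differential equation with a unique extended real valued generator. This generator is radiant exactly when the valuation is. Finally, if such a Brownian valuation is also strictly increasing and continuous from above, then its generator is finite, continuous and of quadratic growth with random coefficients, and bounded solutions are unique. No convexity or domination is assumed.

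*2020 Mathematics Subject Classification.* Primary 26B25, 60H10; Secondary 26A48, 60G48, 91G70

*Keywords.* Monotonic analysis, increasing and radiant function, abstract convexity, star-shaped risk measure, time consistency, $g$-expectation

## 1. Introduction

Abstract convexity describes a class of functions as envelopes of simpler ones (see [19]). For increasing and radiant (IR) functions on an ordered topological vector space, such a description was given by Mohebi and Mirzadeh. By [16, Theorem 3.3], every non-negative IR function is a lower envelope of the convex functions
$$t_{(y,\beta)}(x)=\inf\{0\le\lambda\le\beta:\ \lambda y\ge x\}.$$
Translation invariant IR functions have since appeared in finance as star-shaped risk measures. Castagnoli, Cattelan, Maccheroni, Tebaldi and Wang [3] proved that each of them is a minimum of normalized convex risk measures.

In continuous time one works with a family $(f_t)$ of such maps, linked by the law of time consistency $f_s\circ f_t=f_s$ for $s\le t$. We call such a family a valuation (Definition 2.1). Two questions arise. Can the convex functions in the envelope be made to obey the same law? And what are the time-consistent IR families?

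Tian and Wang [20] extended the envelope theorem to dynamic risk measures. Laeven, Rosazza Gianin and Zullino [15] obtained envelopes of time-consistent convex families when the given family is defined by a backward stochastic differential equation (BSDE). We answer the first question for every IR valuation, on any filtration satisfying the usual conditions (Theorem 3.2). The construction starts from a conditional form of $t_{(y,1)}$.

The second question belongs to a problem of Coquet, Hu, Mémin and Peng [5]: does every sufficiently regular time-consistent nonlinear expectation on a Brownian filtration come from a BSDE? They proved this for translation invariant expectations dominated by the solution operator of a Lipschitz BSDE. Quadratic and locally Lipschitz domination, and a condition of absolute continuity, were used in [12, 21]. The convex case was treated by duality in [6, 7], and convex value processes were regularized in [2].

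We use neither domination nor convexity. For valuations on $L^\infty$ which are relevant and continuous from below, we prove that value processes are semimartingales (Theorem 4.1). On a Brownian filtration, these processes are the smallest bounded supersolutions of a BSDE (Theorem 5.1). If the valuation is moreover strictly increasing and continuous from above, the generator is continuous and the value processes are the unique bounded solutions (Theorem 6.1). Within the relevant Brownian valuations that are continuous from below, the IR ones are exactly those with a radiant generator (Corollary 5.1).

Several ideas are borrowed. Infima over partitions go back to Nisio [17], and superhedging under constraints is the subject of [8]. Discrete Doob decompositions were used to derive the semimartingale property from absence of arbitrage in [1]. That argument rescales positions, which a general valuation does not allow, so we thin them at random instead. The exponential estimate in Section 6 is standard for quadratic BSDEs [14].

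The paper is arranged as follows. Section 2 contains definitions and tools. Section 3 treats the envelope theorem, and Section 4 the regularity of value processes. The generator is constructed in Section 5, and continuous valuations are studied in Section 6.

## 2. Preliminaries

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Put $X_t:=L^\infty(\mathcal F_t)$ and $X:=X_T$, ordered by the cone $S$ of non-negative elements. A map $F$ is called *radiant* if $F(\lambda x)\le\lambda F(x)$ for all $x$ and all $\lambda\in(0,1]$.

**Definition 2.1.** A *valuation* is a family $f$ of increasing maps $f_t:X\to X_t$, $0\le t\le T$, such that
$$f_t(0)=0,\qquad f_t(x+m)=f_t(x)+m\quad(m\in X_t),\qquad f_s\circ f_t=f_s\quad(s\le t).$$

Equivalently, $x\mapsto f_t(-x)$ is a normalized time-consistent monetary risk measure.

**Definition 2.2.** A valuation $f$ is called

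i) *IR*, respectively *convex*, if each $f_t$ is radiant, respectively convex;

ii) *continuous from below* if $x_n\uparrow x$ a.s. in $X$ implies $f_t(x_n)\uparrow f_t(x)$ for all $t$ (continuity from above is defined symmetrically);

iii) *relevant* if $f_0(x)>0$ for all $x\in S\setminus\{0\}$;

iv) *strictly increasing* if $f_0(x)<f_0(y)$ whenever $y-x\in S\setminus\{0\}$.

**Definition 2.3.** An *$f$-supermartingale* is a uniformly bounded adapted process $Y$ with $f_s(Y_t)\le Y_s$ for $s\le t$. It is an *$f$-martingale* if equality holds, that is, if $Y_t=f_t(Y_T)$ for all $t$. A *gain* of $Y$ from time $t_0$ is a sum
$$G=\sum_{i<k}\theta_i(Y_{t_{i+1}}-Y_{t_i}),\qquad t_0<\dots<t_k,\quad \theta_i\in X_{t_i},\quad 0\le\theta_i\le1 .$$
The gain is *pure* if all $\theta_i$ take values in $\{0,1\}$.

**Lemma 2.1.** *Let $f$ be a valuation.*

*(i) If $x=y$ on $A\in\mathcal F_t$, then $f_t(x)=f_t(y)$ on $A$. Also, $f_t$ is nonexpansive.*

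*(ii) Let $G$ be a gain of an $f$-supermartingale from time $s$. If $G$ is pure or $f$ is IR, then $f_s(G)\le0$.*

*(iii) If $f$ is continuous from below and $(x_n)$ is bounded in $X$, then $f_t(\liminf x_n)\le\liminf f_t(x_n)$.*

*(iv) Let $f$ be relevant and continuous from below. Let $G_n\in X$ be uniformly bounded below, with $f_0(G_n)\le0$. If $b>0$ and $(b1_A-G_n)^+\to0$ in probability, then $P(A)=0$.*

*Proof.* (i) Apply $f_t$ to $x\le y+\|x-y\|1_{A^c}$ and exchange $x$ and $y$. The choice $A=\emptyset$ gives the second assertion.

(ii) We have $f_s(\lambda(Y_t-Y_s))\le0$ for $\lambda\in\{0,1\}$, and for all $\lambda\in[0,1]$ if $f$ is IR. By (i), we may replace $\lambda$ by a simple $\mathcal F_s$-measurable variable with such values, and then by a uniform limit of these. Now apply $f_{t_{k-1}},\dots,f_{t_0}$ to $G$ in turn.

(iii) Use the increasing sequence $\inf_{j\ge n}x_j$.

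(iv) Along a subsequence, $\min\{G_n,b1_A\}\to b1_A$ boundedly and a.s. By (iii), $f_0(b1_A)\le0$. □

We use standard stochastic calculus [13, 18] and the following results.

**(A)** (Bichteler–Dellacherie; [18, Chapter III]) An adapted càdlàg process is a semimartingale if its integrals over $[0,T]$ of simple predictable processes bounded by $1$ form a set bounded in probability.

**(B)** ([11, Theorem 3.1 and Lemma 1.1]) Let $\mu$ be a finite measure. Let $H\subseteq L^2(\mu;\mathbb R^m)$ be non-empty, closed and decomposable, the latter meaning that $1_Bw+1_{B^c}w'\in H$ for all $w,w'\in H$ and measurable $B$. Then there are $w_j\in H$, $j\ge1$, such that $H$ consists of all $w\in L^2$ with $w(\xi)\in\operatorname{cl}\{w_j(\xi):j\ge1\}$ a.e.

**(C)** ([4, Theorems III.22 and III.23]) Let $(\Xi,\mathcal P,\mu)$ be a finite measure space and $B\in\mathcal P\otimes\mathcal B(\mathbb R^m)$. The projection of $B$ to $\Xi$ is measurable for the completion of $\mu$. There is a $\mathcal P$-measurable $w$ with $(\xi,w(\xi))\in B$ for almost every $\xi$ in this projection.

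**(D)** ([9, Theorem 4.33]) If $\varphi$ is a convex valuation which is continuous from below, then $\varphi_0(x)=\sup_{Q\ll P}\{E_Qx-\alpha(Q)\}$, where $\alpha(Q)=\sup\{E_Qy:\varphi_0(y)\le0\}$.

## 3. Abstract convexity of IR valuations

In this section, we show that convex valuations are elementary functions for the class of IR valuations.

**Theorem 3.1.** *Let $f$ be an IR valuation and $Y$ an $f$-supermartingale. Then there is a convex valuation $\varphi\ge f$ such that $Y$ is a $\varphi$-supermartingale. If $f$ is continuous from below, then $\varphi$ can be chosen continuous from below.*

*Proof.* By a *system* we mean a family $V$ of increasing convex maps $V_{s,t}:X_t\to X_s$, $s\le t$, such that
$$V_{s,t}(0)=0,\qquad V_{s,t}(x+m)=V_{s,t}(x)+m\quad(m\in X_s),$$
$$f_s\le V_{s,t}\ \text{ on }X_t,\qquad V_{s,t}(Y_t)\le Y_s,\qquad V_{r,s}\circ V_{s,t}\le V_{r,t}\quad(r\le s\le t).\tag{1}$$

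*Step 1: a system exists.* Put
$$V^0_{s,t}(x):=\operatorname{ess\,inf}\{m\in X_s:\ x\le m+\theta(Y_t-Y_s)\text{ for some }\theta\in X_s,\ 0\le\theta\le1\}.$$
By Lemma 2.1(ii), each $m$ in this set satisfies $m\ge f_s(x)$. The choice $\theta=0$ gives $V^0_{s,t}(x)\le\|x\|$, and the choice $\theta=1$ gives $V^0_{s,t}(Y_t)\le Y_s$. Monotonicity, convexity and translation invariance follow from the definition. If $x\le m+\theta(Y_t-Y_r)$ with $m,\theta\in X_r$ and $0\le\theta\le1$, then
$$V^0_{s,t}(x)\le m+\theta(Y_s-Y_r),$$
and so $V^0_{r,s}(V^0_{s,t}(x))\le m$. Hence $V^0$ is a system.

*Step 2: a minimal system is time-consistent.* Order systems pointwise. The essential infimum of a downward directed family of convex maps, bounded below at each point, is convex. It follows that the essential infimum $V$ of a chain $(V^a)$ of systems is a system. For the last inequality in (1), note that
$$V_{r,s}\circ V_{s,t}\le V^a_{r,s}\circ V^a_{s,t}\le V^a_{r,t}\qquad\text{for all }a.$$
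By Zorn's lemma, there is a minimal system $V$. Define
$$V'_{r,t}(x):=\operatorname*{ess\,inf}_{r=t_0\le\dots\le t_k=t}V_{t_0,t_1}\circ\dots\circ V_{t_{k-1},t_k}(x).$$
These compositions are increasing and convex, they majorize $f_r$, and they decrease when the partition is refined. Restricting to partitions that contain $s$, we get $V'_{r,s}\circ V'_{s,t}\le V'_{r,t}$. Thus $V'$ is a system with $V'\le V$, and so $V'=V$. Since $V'_{r,t}\le V_{r,s}\circ V_{s,t}$, we obtain
$$V_{r,t}=V_{r,s}\circ V_{s,t}.\tag{2}$$
Put $\varphi_t:=V_{t,T}$. This map is the identity on $X_t$, so (2) shows that $\varphi_s=V_{s,t}$ on $X_t$. Hence $\varphi$ is a convex valuation with the required properties.

*Step 3: continuity.* Let $f$ be continuous from below, and put
$$V''_{s,t}(x):=\operatorname{ess\,inf}\{\lim_n V_{s,t}(x_n):\ x_n\in X_t,\ x_n\uparrow x\}.$$
Then $f_s\le V''_{s,t}\le V_{s,t}$, and $V''_{s,t}$ is convex and translation invariant. It is increasing, because $x\le y$ and $y_n\uparrow y$ imply $\min\{x,y_n\}\uparrow x$.

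If $x_n\uparrow x$, then $y_n:=V_{s,t}(x_n)$ increases to some $y\in X_s$ with $y\ge V''_{s,t}(x)$. By (2),
$$\lim_n V_{r,t}(x_n)=\lim_n V_{r,s}(y_n)\ge V''_{r,s}(y)\ge V''_{r,s}(V''_{s,t}(x)).$$
So $V''$ is a system, and minimality gives $V''=V$. This means that $\varphi$ is continuous from below. □

**Theorem 3.2.** *Let $f$ be a valuation. Then the following assertions are equivalent:*

*(i) $f$ is IR.*

*(ii) For each $x\in X$ there is a convex valuation $\varphi\ge f$ with $\varphi_t(x)=f_t(x)$ for all $t$.*

*(iii) There is a set $\Phi$ of convex valuations with $f_t(x)=\operatorname{ess\,inf}_{\varphi\in\Phi}\varphi_t(x)$ for all $t$ and $x$.*

*If $f$ is IR and continuous from below, the convex valuations can be chosen continuous from below.*

*Proof.* (i) ⇒ (ii). Apply Theorem 3.1 to $Y_t:=f_t(x)$. Then $f_t(x)\le\varphi_t(x)=\varphi_t(Y_T)\le Y_t$.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). A convex map vanishing at $0$ is radiant, and an infimum of radiant maps is radiant. □

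**Corollary 3.1.** *Let $f$ be an IR valuation which is continuous from below. For an $f$-supermartingale $Y$, let $\alpha_Y(Q)$ be the supremum of $E_QG$ over all gains $G$ of $Y$. Then*
$$f_0(x)=\min_Y\ \sup_{Q\ll P}\{E_Qx-\alpha_Y(Q)\},\qquad(x\in X).$$

*Proof.* Given $Y$, take $\varphi$ from Theorem 3.1. By Lemma 2.1(ii), the function $\alpha$ in (D) satisfies $\alpha\ge\alpha_Y$. So the supremum is at least $\varphi_0(x)\ge f_0(x)$. For $Y_t=f_t(x)$, the variable $x-f_0(x)$ is a gain, so the supremum is at most $f_0(x)$. □

## 4. Regularity of value processes

Throughout this section, $f$ is a relevant valuation which is continuous from below. It need not be radiant. Let $\pi_n$ be the partition of $[0,T]$ into $2^n$ equal intervals.

**Proposition 4.1.** *For each $x\in X$, the process $Y_t:=f_t(x)$ has a càdlàg version.*

*Proof.* Fix $a<b$. Let $U_n$ be the number of upcrossings of $[a,b]$ by $Y$ along $\pi_n$. Put $U:=\sup_nU_n$ and $A:=\{U=\infty\}$. For each $k$, choose $n$ with $P(A\cap\{U_n\le k\})<1/k$.

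Consider the following position on $\pi_n$. After the $k$-th upcrossing, take $\theta=1$ from the first time that $Y\le a$ until the next time that $Y\ge b$, or until $T$. Its pure gain satisfies $G_k\ge-2\|x\|$. Moreover, $G_k\ge b-a$ on $\{U_n>k\}$, and $G_k=0$ on $\{U<k\}$. Hence $((b-a)1_A-G_k)^+\to0$ in probability, and $P(A)=0$ by Lemma 2.1(iv).

Thus $Y$ a.s. has one-sided limits along $\bigcup_n\pi_n$. Its right limits $Y_{t+}$, with $Y_{T+}:=x$, form an adapted càdlàg process. Let $t<T$, and let $t_n\downarrow t$ along $\bigcup_n\pi_n$. Time consistency gives $f_t(Y_{t_n})=Y_t$ and $f_t(x-Y_{t_n})=0$. By Lemma 2.1(iii),
$$Y_{t+}=f_t(Y_{t+})\le Y_t,\qquad Y_t-Y_{t+}=f_t(x-Y_{t+})\le0 .$$
So $Y_{t+}=Y_t$ a.s. □

From now on, we always use this version.

**Theorem 4.1.** *Let $f$ be a relevant valuation which is continuous from below. Then every càdlàg $f$-supermartingale $Y$ is a semimartingale.*

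*Proof.* Let $|Y|\le c$, where $c>0$. For the points $t_i$ of $\pi_n$, put
$$\Delta_i:=Y_{t_{i+1}}-Y_{t_i},\qquad\delta_i:=E[\Delta_i\mid\mathcal F_{t_i}],\qquad v_n:=\sum_i\delta_i^+ .$$

*Step 1: two estimates.* Fix $k\ge4c$, $\eta>0$ and an integer $J\ge1$. Let $\rho_0:=0$. Let $\rho_{j+1}$ be the first point of $\pi_n$ after $\rho_j$ at which $|Y-Y_{\rho_j}|>\eta$, or $T$ if there is none. Since $Y$ is càdlàg,
$$\sup_nP(\rho_J<T)\to0\qquad(J\to\infty).\tag{3}$$
Let $\kappa_i$ be the indicator of the event $\{t_i<\rho_J,\ \sum_{j\le i}\delta_j^+\le k\}$. It is $\mathcal F_{t_i}$-measurable and decreases with $i$. Therefore $|\sum\kappa_i\Delta_i|\le2c$, and
$$E\sum\kappa_i|\delta_i|=2E\sum\kappa_i\delta_i^+-E\sum\kappa_i\Delta_i\le3k.\tag{4}$$
Put $\bar Y_i:=Y_{\rho_j}$ when $\rho_j\le t_i<\rho_{j+1}$. Then $|Y_{t_i}-\bar Y_i|\le\eta$, and
$$\Delta_i^2=(Y_{t_{i+1}}-\bar Y_i)^2-(Y_{t_i}-\bar Y_i)^2-2(Y_{t_i}-\bar Y_i)\Delta_i .$$
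After multiplication by $\kappa_i$ and summation, the squares on the right telescope on each of at most $J$ blocks. By (4),
$$E\sum\kappa_i\Delta_i^2\le4c^2J+6\eta k.\tag{5}$$

*Step 2: it suffices to show that $(v_n)$ is bounded in probability.* Take $\eta=2c$ and $J=1$, so that $\rho_J=T$. Let $H_i\in X_{t_i}$ with $|H_i|\le1$. On $\{v_n\le k\}$, the sum $\sum H_i\Delta_i$ equals $\sum H_i\kappa_i\Delta_i$. Writing $\Delta_i=\delta_i+(\Delta_i-\delta_i)$ and using (4) and (5), we get
$$E\Big|\sum H_i\kappa_i\Delta_i\Big|\le3k+(4c^2+12ck)^{1/2}.$$
So, if $(v_n)$ is bounded in probability, then so are all the sums $\sum H_i\Delta_i$. By right continuity, the same holds for the integrals of all simple predictable processes bounded by $1$. Then (A) applies.

*Step 3: strategies with small variance.* Suppose that $(v_n)$ is not bounded in probability. Each $v_n$ is bounded, so there is $\varepsilon>0$ such that, for every $k$, we have $P(v_n>k)\ge2\varepsilon$ for infinitely many $n$. For $m=1,2,\dots$, choose in turn:

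- $\eta_m:=4^{-m}/12$;
- $J_m$ such that the supremum in (3) is at most $\varepsilon$;
- $k_m\ge\max\{4c,\ 2^m,\ 8c^2J_m4^m\}$;
- $n_m>n_{m-1}$ with $P(v_{n_m}>k_m)\ge2\varepsilon$.

A superscript $m$ refers to these parameters. Put $p_m:=1/k_m$ and $H^m_i:=\kappa^m_i1_{\{\delta^m_i>0\}}$. The event $A_m:=\{v_{n_m}>k_m,\ \rho^m_{J_m}=T\}$ has probability at least $\varepsilon$. By (5) and the bound $\delta^m_i\le2c$,
$$p_mE\sum_iH_i^m(\Delta^m_i)^2\le4^{-m},\qquad\tfrac12 1_{A_m}\le p_m\sum_iH^m_i\delta^m_i\le1 .\tag{6}$$
Let $A:=\limsup A_m$, so that $P(A)\ge\varepsilon$. For $l\ge1$, choose $l'\ge l$ such that $B_l:=A_l\cup\dots\cup A_{l'}$ satisfies $P(A\setminus B_l)<1/l$.

*Step 4: random thinning.* On an auxiliary space, take independent $\{0,1\}$-valued variables $\beta^m_i$ with means $p_m$. Write $\bar E$ for expectation on the product space.

For $m=l,\dots,l'$ in turn, *select* the $i$-th interval of $\pi_{n_m}$ if $\beta^m_iH^m_i\chi^m_i=1$. Here $\chi^m_i$ is the indicator that this interval lies in no interval selected at an earlier level. The selected intervals do not overlap. For fixed $\beta$, the selection of an interval is known at its left end point. So taking $\theta=1$ exactly on the selected intervals gives a pure gain. It equals $\sum_{m=l}^{l'}(M^m+D^m)$, where
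$$M^m:=\sum_i\beta^m_iH^m_i\chi^m_i(\Delta^m_i-\delta^m_i),\qquad D^m:=\sum_i\beta^m_iH^m_i\chi^m_i\delta^m_i .$$
All terms of $D^m$ are non-negative. For fixed $\beta$, the partial sums of $M^m$ form a martingale, and $\bar E(M^m)^2\le4^{-m}$ by (6). Let $R$ be the sum over $m$ of the largest absolute partial sum of $M^m$. By Doob's inequality, $\bar ER\le2^{2-l}$.

Omitting superscripts on the right, we have
$$D^m=p_m\sum_iH_i\delta_i-p_m\sum_i(1-\chi_i)H_i\delta_i+\sum_i(\beta_i-p_m)\chi_iH_i\delta_i .\tag{7}$$
The variables $\chi^m_i$ do not depend on $\beta^m$. Hence, by (6) and Jensen's inequality, the last sum has second moment at most $4^{-m}$. The absolute values of these last sums, added over $m$, therefore have mean at most $2^{1-l}$.

For fixed $\omega$, the mean of $1-\chi^m_i$ over $\beta$ is at most $\sum_{j\ge l}p_j\le2^{1-l}$. By (6), the same bound holds for the mean over $\beta$ of the middle sum in (7), including its factor $p_m$. For each $\omega\in B_l$, apply (7) with the first $m\ge l$ such that $\omega\in A_m$. We obtain
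$$\bar E\Big(\tfrac121_{B_l}-\sum_mD^m\Big)^+\le2^{2-l}.$$
Thus we can fix $\beta$ so that
$$E\Big[R+\Big(\tfrac121_{B_l}-\sum_mD^m\Big)^+\Big]\le2^{3-l}.\tag{8}$$

At each point of $\pi_{n_{l'}}$, at most one selected interval is unfinished. So the gain accumulated up to that point is at least $-R-2c$. Stop at the first point of $\pi_{n_{l'}}$ at which the accumulated gain is below $-2c-1$. The result is a pure gain $G_l\ge-4c-1$, and on $\{R\le1\}$ no stopping occurs. By (8), $(\frac121_A-G_l)^+\to0$ in probability. Since $P(A)>0$, this contradicts parts (ii) and (iv) of Lemma 2.1. □

## 5. Extended real valued generators

In the rest of the paper, $(\mathcal F_t)$ is the augmented filtration of a $d$-dimensional Brownian motion $W$. We denote by $\mathcal P$ the predictable $\sigma$-field, and "a.e." refers to $P\otimes dt$. A *pair* is a predictable process $(Z,\gamma)$ with values in $\mathbb R^d\times\mathbb R$ such that $\int_0^T(|Z|^2+|\gamma|)\,dt<\infty$ a.s. We put
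$$I(Z,\gamma)_t:=\int_0^tZ\,dW-\int_0^t\gamma\,ds .$$

**Definition 5.1.** A *generator* is a $\mathcal P\otimes\mathcal B(\mathbb R^d)$-measurable function
$$g:\Omega\times[0,T]\times\mathbb R^d\to(-\infty,+\infty]$$
which is lower semi-continuous in $z$ and vanishes at $z=0$. We write $g(z)$ for $g(\omega,t,z)$.

A *$g$-supersolution* is a bounded process
$$Y=Y_0+I(Z,\gamma)-K,$$
where $(Z,\gamma)$ is a pair with $\gamma\ge g(Z)$ a.e., and $K$ is adapted, càdlàg and increasing with $K_0=0$. It is a *$g$-solution* if $K=0$ and $\gamma=g(Z)$ a.e., that is,
$$Y_t=Y_T+\int_t^Tg(Z_s)\,ds-\int_t^TZ_s\,dW_s .$$

**Remark 5.1.** A process determines its continuous local martingale part. Hence a bounded process $Y_0+I(Z,\gamma)$ is a $g$-supersolution if and only if $\gamma\ge g(Z)$ a.e.

Let $f$ be a relevant valuation which is continuous from below. Denote by $\mathcal N$ the set of semimartingales $N$ with $N_0=0$ and with jumps bounded by a constant, such that the stopped process $N^\tau$ is an $f$-supermartingale whenever it is bounded.

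**Lemma 5.1.** *(i) Let $N$ be a semimartingale with $N_0=0$ and bounded jumps. Suppose that $N^{\tau_k}$ are $f$-supermartingales and $P(\tau_k=T)\to1$. Then $N\in\mathcal N$.*

*(ii) If $N^n\in\mathcal N$ have uniformly bounded jumps and converge uniformly in probability to a semimartingale $N$, then $N\in\mathcal N$.*

*(iii) If $N,N'\in\mathcal N$ and $B\in\mathcal P$, then $\int1_B\,dN+\int1_{B^c}\,dN'\in\mathcal N$.*

*(iv) If $N\in\mathcal N$ and $K$ is adapted, càdlàg and increasing, with $K_0=0$ and bounded jumps, then $N-K\in\mathcal N$.*

*(v) An increasing element of $\mathcal N$ is zero.*

*Proof.* (i) Let $Y$ be a càdlàg $f$-supermartingale. If a stopping time $\tau$ has finitely many values, then $Y_{t\wedge\tau}-Y_{s\wedge\tau}$ is a pure gain from time $s$. So $Y^\tau$ is an $f$-supermartingale. Approximation from above and Lemma 2.1(iii) extend this to every $\tau$. If $N^\tau$ is bounded, apply Lemma 2.1(iii) to the increments of $N^{\tau\wedge\tau_k}$, along a subsequence which converges a.s.

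(ii) We may assume uniform convergence a.s. Let $|N^\tau|\le c$, and put $\tau_n:=\tau\wedge\inf\{t:|N^n_t|>c+1\}$. The processes $(N^n)^{\tau_n}$ are uniformly bounded $f$-supermartingales which converge to $N^\tau$. Apply Lemma 2.1(iii) to their increments.

(iii) First let $B$ be a finite union of sets $A\times(s,t]$ with $A\in\mathcal F_s$. By (i), we may assume that $N$ and $N'$ are bounded. On each interval of a suitable partition, the new process has the increments of $N$ on an event known at the left end point, and those of $N'$ on its complement. Lemma 2.1(i) and time consistency give the assertion.

By (ii) and dominated convergence for stochastic integrals, the sets $B$ for which the assertion holds form a monotone class. So it holds for all $B\in\mathcal P$.

(iv) This follows from (i) and the monotonicity of $f$.

(v) Put $\tau:=\inf\{t:N_t>1\}\wedge T$. Then $f_0(N_\tau)\le0$. Relevance gives $N_\tau=0$, and hence $N_T=0$. □

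**Theorem 5.1.** *Let $f$ be a relevant valuation on a Brownian filtration which is continuous from below. Then there is a generator $g$ such that the càdlàg $f$-supermartingales are exactly the $g$-supersolutions. It is unique up to a null set of points $(\omega,t)$. Moreover:*

*(i) For each $x\in X$, the process $f_t(x)$ is the smallest $g$-supersolution $Y$ with $Y_T\ge x$.*

*(ii) There are predictable processes $a^k$ with values in $[0,+\infty]$ such that*
$$g(z)\ge-a^k-k|z|^2\quad(z\in\mathbb R^d,\ k\ge1),\qquad\int_0^Ta^k\,dt\to0\ \text{ a.s.}$$

*Proof. Step 1: construction of $g$.* Let $H$ be the set of pairs $w$ with $I(w)\in\mathcal N$. It contains $0$. By Lemma 5.1(ii) and (iii), the set $H\cap L^2(P\otimes dt)$ is closed and decomposable. Take $w_j=(z_j,\gamma_j)$ from (B), add $w_0:=0$, and put
$$\Gamma(\omega,t):=\operatorname{cl}\{w_j(\omega,t):j\ge0\}.$$
By the same two parts of Lemma 5.1, a pair $w$ lies in $H$ if and only if $w1_{\{|w|\le k\}}\in H$ for all $k$. Hence
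$$w\in H\iff w\in\Gamma\ \text{ a.e.}\tag{9}$$
By Lemma 5.1(iv), $w_j+(0,r)\in H$ for all rational $r\ge0$. So, off a null set, $\Gamma$ is the epigraph of a lower semi-continuous function $g:\mathbb R^d\to[-\infty,+\infty]$ with $g(0)\le0$. This function is jointly measurable, since $g(z)\le r$ means $\inf_j|(z,r)-w_j|=0$.

*Step 2: the lower bound.* Put
$$a^k:=\sup_{j\ge0}\,(-\gamma_j-k|z_j|^2).$$
These processes are non-negative and decrease with $k$, and $g(z)\ge-a^k-k|z|^2$. Fix $b>0$, and let $A:=\{\inf_k\int_0^Ta^k\,dt>b\}$.

Given $k$ and $J$, let $(Z,\gamma)\in H$ be equal, at each point, to the first of $w_0,\dots,w_J$ which maximizes $-\gamma_j-k|z_j|^2$. Then $-\gamma\ge k|Z|^2$. By monotone convergence, we can choose $J$ so that $\int_0^T(-\gamma)\,dt>b$ on $A$, except on an event of probability less than $1/k$.

Let $\tau$ be the first time at which $\int_0^t(-\gamma)\,ds=b$ or $|\int_0^tZ\,dW|=1$, or $T$ if there is none. Put $G_k:=I(Z,\gamma)_\tau$. Then $G_k\ge-1$ and $f_0(G_k)\le0$. Also $\int_0^\tau|Z|^2dt\le b/k$, so $\int_0^\tau Z\,dW\to0$ in $L^2$ as $k\to\infty$. Therefore $(b1_A-G_k)^+\to0$ in probability, and $P(A)=0$ by Lemma 2.1(iv).

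This proves that $\int_0^Ta^k\,dt\to0$ a.s. In particular, $\inf_ka^k=0$ a.e. So, off a null set, $g(0)=0$ and $g(z)>-\infty$ for all $z$. After setting $g:=0$ on a predictable null set, we have a generator which satisfies (ii).

*Step 3: supermartingales are supersolutions.* Let $Y$ be a càdlàg $f$-supermartingale. By Theorem 4.1 and Lemma 5.1(i), $Y-Y_0\in\mathcal N$. A bounded semimartingale is special, so martingale representation gives
$$Y=Y_0+\int Z\,dW-C,$$
with $C$ predictable and of finite variation. Let $\Lambda_t$ be the sum of $t$ and the variation of $C$ on $[0,t]$. There are predictable $p\ge0$ and $q$ with $dt=p\,d\Lambda$ and $dC=q\,d\Lambda$ (see [13, Proposition I.3.13]).

The set $B:=\{p=0\}$ is null. Put $\gamma:=q/p$ off $B$, and $\gamma:=0$ on $B$. By Lemma 5.1(iii),
$$I(Z,\gamma)=\int1_{B^c}\,dY\in\mathcal N .$$
Hence $\gamma\ge g(Z)$ a.e., by (9). The process $\int1_{B\cap\{q<0\}}\,dY$ lies in $\mathcal N$ and is increasing, so it vanishes by Lemma 5.1(v). Thus $K:=\int1_B\,dC$ is increasing, and $Y=Y_0+I(Z,\gamma)-K$ is a $g$-supersolution.

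*Step 4: the remaining assertions.* Conversely, let $Y=Y_0+I(Z,\gamma)-K$ be a $g$-supersolution. The jumps of $K$ are those of $-Y$, so they are bounded. By (9) and Lemma 5.1(iv), $Y-Y_0\in\mathcal N$. Hence $Y$ is an $f$-supermartingale.

If also $Y_T\ge x$, then $Y_t\ge f_t(Y_T)\ge f_t(x)$. The process $f_t(x)$ is itself a $g$-supersolution, by Proposition 4.1 and Step 3. This proves (i).

Finally, suppose that two generators have the same supersolutions. Apply Remark 5.1 to stopped processes $I(w)^\tau$. It shows that the two epigraphs have the same bounded predictable selections $w$. Both epigraphs contain $0$, so by (C) they coincide a.e. □

We call $g$ the *generator of $f$*.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, the following assertions are equivalent:*

*(i) $f$ is IR.*

*(ii) The function $z\mapsto g(\omega,t,z)$ is radiant for a.e. $(\omega,t)$.*

*(iii) $f$ is a minimum of convex valuations which are continuous from below.*

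*Proof.* (i) ⇔ (iii) is contained in Theorem 3.2.

(i) ⇒ (ii). We have $\lambda\mathcal N\subseteq\mathcal N$ for $0<\lambda\le1$. So $\lambda w_j\in\Gamma$ a.e. for all $j$ and all rational $\lambda\in(0,1]$. As $\Gamma$ is closed, it is a.e. a radiant set, and hence $g$ is radiant.

(ii) ⇒ (i). For $0<\lambda\le1$, the process $\lambda f_t(x)$ is a $g$-supersolution with terminal value $\lambda x$. By Theorem 5.1(i), $f_t(\lambda x)\le\lambda f_t(x)$. □

**Example 5.1.** Infinite values of $g$ cannot be avoided in Theorem 5.1. Let $f_t(x)$ be the conditional essential supremum of $x$ given $\mathcal F_t$. This IR valuation is relevant and continuous from below. Its càdlàg supermartingales are the bounded decreasing adapted càdlàg processes. Hence $g(z)=+\infty$ for all $z\ne0$.

## 6. Generators of continuous valuations

In this section, we pass from supersolutions to solutions. Note that a strictly increasing valuation is relevant.

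**Proposition 6.1.** *Let $f$ be a strictly increasing valuation on a Brownian filtration which is continuous from below, and let $g$ be its generator. Then $f_t(x)$ is a $g$-solution for each $x\in X$.*

*Proof.* Write $Y_t:=f_t(x)$ as a $g$-supersolution, $Y=Y_0+I(Z,\gamma)-K$. Put
$$\zeta:=\min\{1,\gamma-g(Z)\},\qquad L_t:=K_t+\int_0^t\zeta\,ds,\qquad\tau:=\inf\{t:L_t>1\}\wedge T .$$
The process $L^\tau$ is bounded, and
$$Y+L^\tau=Y_0+I(Z,\gamma-\zeta1_{[0,\tau]})-(K-K^\tau)$$
is a $g$-supersolution. Hence $f_0(x+L_\tau)\le Y_0=f_0(x)$. Since $f$ is strictly increasing, $L_\tau=0$, and so $L_T=0$. Thus $K=0$ and $\gamma=g(Z)$ a.e. □

**Theorem 6.1.** *Let $f$ be a strictly increasing valuation on a Brownian filtration which is continuous from below and from above. Then its generator $g$ has the following properties.*

*(i) For a.e. $(\omega,t)$, the function $g(\omega,t,\cdot)$ is finite and continuous on $\mathbb R^d$.*

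*(ii) There are predictable processes $b^k$ with values in $[0,+\infty]$ such that, a.e.,*
$$|g(z)|\le b^k+k|z|^2\qquad(z\in\mathbb R^d,\ k\ge1),$$
*and $\int_0^Tb^k\,dt\to0$ a.s.*

*(iii) For each $x\in X$, the process $Y_t=f_t(x)$ is the unique bounded solution of*
$$Y_t=x+\int_t^Tg(s,Z_s)\,ds-\int_t^TZ_s\,dW_s .$$

*Proof.* The valuation $\tilde f_t(x):=-f_t(-x)$ also satisfies the assumptions of Theorem 5.1. Let $\tilde g$ be its generator, and let $\tilde a^k$ be the corresponding processes. Put $h(z):=-\tilde g(-z)$ and $b^k:=a^k+\tilde a^k$. Then $h$ is upper semi-continuous, $h<+\infty$, and
$$g(z)\ge-b^k-k|z|^2,\qquad h(z)\le b^k+k|z|^2 .\tag{10}$$
Apply Theorem 5.1 and Remark 5.1 to both $f$ and $\tilde f$. For a bounded process $Y=Y_0+I(Z,\gamma)$, we obtain
$$Y\text{ is an }f\text{-martingale}\iff g(Z)\le\gamma\le h(Z)\ \text{ a.e.}\tag{11}$$
We show that $g=h$ off a null set.

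*Step 1: $h\le g$.* Suppose not. By (C), there is a bounded pair $(Z,\gamma)$ with $g(Z)<\gamma\le h(Z)$ on a non-null predictable set, and with $(Z,\gamma)=0$ elsewhere. Stop $I(Z,\gamma)$ when its absolute value reaches a sufficiently large constant. By (11), the stopped process is an $f$-martingale, but it is not a $g$-solution. This contradicts Proposition 6.1.

*Step 2: $g\le h$.* Fix $z\in\mathbb Q^d$ and $k\ge1$. Put
$$\sigma:=\inf\Big\{t:\int_0^tb^k\,ds\ge1\ \text{ or }\ |W_t|\ge k\Big\}\wedge T,\qquad N_t:=z\cdot W_{t\wedge\sigma}.$$
Then $\int_0^\sigma b^k\,dt\le1$, and $P(\sigma=T)\to1$ as $k\to\infty$.

On the interval $[t_i,t_{i+1}]$ of $\pi_n$, consider
$$R^n_t:=f_t(N_{t_{i+1}})-N_t .$$
These processes are bounded uniformly in $n$ and $i$, and they are continuous by Proposition 6.1. Each vanishes at $t_{i+1}$. By Lemma 2.1(i), it also vanishes at all times $t\ge\sigma$ of its interval.

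Let $Z^n$ be the process which agrees on each interval with the martingale integrand of $f_t(N_{t_{i+1}})$. By Proposition 6.1 and (11), $g(Z^n)\le h(Z^n)$ a.e. Before $\sigma$, on each interval,
$$dR^n=(Z^n-z)\,dW-g(Z^n)\,dt,$$
and (10) gives
$$|g(Z^n)|\le b^k+2k|z|^2+2k|Z^n-z|^2 .$$
Let $\psi(r):=(e^{4k|r|}-1-4k|r|)/(8k^2)$. This is a non-negative $C^2$ function with $\psi(0)=\psi'(0)=0$ and $\frac12\psi''-2k|\psi'|=1$. Apply Itô's formula to $\psi(R^n)$ on each interval, up to $\sigma$. Since $R^n$ is bounded, localization is harmless. The terminal terms vanish and the initial terms are non-negative. Summing over the intervals, we get
$$E\int_0^\sigma|Z^n-z|^2\,dt\le E\int_0^\sigma|\psi'(R^n)|\,(b^k+2k|z|^2)\,dt .\tag{12}$$

By Lemma 2.1(iii) for $f$ and $\tilde f$, each $f_t$ is continuous under bounded a.s. convergence. Since $N$ is continuous, $R^n_t\to0$ a.s. for each $t$. By dominated convergence, the right side of (12) tends to $0$. So a subsequence of $Z^n$ tends to $z$ a.e. on $[0,\sigma]$.

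The set $\{g\le h\}\subseteq\mathbb R^d$ is closed for each $(\omega,t)$. Hence $g(z)\le h(z)$ a.e. on $[0,\sigma]$. Let $k\to\infty$, and use the density of $\mathbb Q^d$. It follows that $g\le h$ on $\mathbb R^d$ for a.e. $(\omega,t)$.

*Step 3: conclusion.* Off a null set, $g=h$ is finite and is both lower and upper semi-continuous. This proves (i), and (10) gives (ii). By Proposition 6.1, $f_t(x)$ solves the equation in (iii). By (11), every bounded solution is an $f$-martingale with terminal value $x$, and so it equals $f_t(x)$. □

**Remark 6.1.** Theorems 5.1 and 6.1 pass from a valuation to its generator. They do not describe exactly which generators occur. For existence of minimal supersolutions with a prescribed lower semi-continuous generator, see [10]. Translation invariance and boundedness of the random variables are used throughout.
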